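# An active set method with an optimal trade-off between iterations and constraint gradient evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Active set strategies in SQP and SQCQP methods evaluate all constraint values at each iterate but recompute only some of the constraint derivatives. We determine how much this can save in the worst case. Consider a convex program with $m$ constraints and $L$-Lipschitz gradients on a set of diameter $R$, and let $\kappa=LR^2/\varepsilon$. A deterministic method is proposed that evaluates at most $h$ gradients per iteration and finds an $\varepsilon$-solution in $O(m/h+\sqrt{m\kappa/h})$ iterations, up to logarithmic factors. Conversely, in high dimension, every deterministic method that uses $T$ iterations and $N$ individual gradients satisfies $N\ge m$ and $TN>m\kappa/576$, even if Hessians come with the gradients. The proposed method is therefore optimal, up to logarithmic factors, for every $h$. In particular, about $m+\sqrt{m\kappa}$ gradients are necessary and sufficient, against about $m\sqrt\kappa$ when the whole Jacobian is recomputed. As extensions, again in high dimension, we show that randomized methods evaluating inside the set cannot lower this number, and that for nonconvex minimax problems no deterministic strategy saves more than a constant factor.

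**MSC:** 90C30; 90C25; 90C60

**Keywords:** Active set strategy; SQP; SQCQP; Evaluation complexity; Lower bounds; Convex programming

## 1. Introduction

We consider the inequality constrained problem

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{1.1}
$$

where $X\subset\mathbb R^n$ is a known compact convex set of diameter at most $R$, and $f,g_j:\mathbb R^n\to\mathbb R$ are convex with $L$-Lipschitz gradients. (Nonconvex constraints are treated in Section 5.) Let $f^*$ be the optimal value. A point $x\in X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $g_j(x)\le\varepsilon$ for all $j\in I$. We write $\kappa=LR^2/\varepsilon$.

In many applications one simulation gives all constraint values, while each gradient requires a separate computation. For this reason Schittkowski [13,14] equipped sequential quadratic programming (SQP) with an active set strategy that reuses old gradients. Tang and Jian [16] carried the strategy over to sequential quadratically constrained quadratic programming (SQCQP) methods [6,15]. At the iterate $x^k$, their subproblem has the constraints

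$$
g_j(x^k)+\nabla g_j(x^{k(j)})^\top d+\tfrac12 d^\top G_j^{k(j)}d\le0,\quad j\in I,\tag{1.2}
$$

where $G_j^{k(j)}$ is a positive semidefinite approximate Hessian. Here $k(j)=k$ if constraint $j$ is violated, is nearly active, or has a positive multiplier estimate. Otherwise $k(j)$ refers to an earlier iterate. Lazy updating of constraint models has recently been tested in derivative-free optimization as well [10].

The analysis in [13,16] shows that the old derivatives do not destroy convergence. It does not say how many evaluations are saved, and the rule saves nothing when all constraints are nearly active. This leads to the question of how many derivatives *any* such strategy must evaluate, and what a saving costs in iterations.

We use the following model. In iteration $k$, a method chooses a point $y^k$ and receives all function values there. It then chooses a possibly empty set $J_k\subseteq I$ and receives the derivatives of $g_j$ at $y^k$ for $j\in J_k$. All other computation is free. We denote the number of iterations by $T$ and the number of derivative evaluations by $N=\sum_k|J_k|$.

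The known bounds are of three kinds.

- Accelerated methods that recompute the whole Jacobian [11, Section 2.3; 18] have $T$ of order $\sqrt\kappa$, up to logarithmic or multiplier-dependent factors. Thus $N$ is of order $m\sqrt\kappa$.
- If the gradients have norm at most $M$, subgradient methods [12] need one gradient per iteration, but $O(M^2R^2/\varepsilon^2)$ iterations.
- For minimax problems with $L=M=R=1$, the randomized method of Carmon et al. [3] uses $O(m\varepsilon^{-1/3}+\varepsilon^{-2})$ individual values and gradients, up to logarithmic factors.

For a *sum* of $m$ functions, randomized variance reduction needs about $m+\sqrt{m\kappa}$ gradients [1]. Deterministic methods need about $m\sqrt\kappa$ if the value of a term is seen only together with its gradient [17].

The results of this paper, which to our knowledge are new, are the following.

1. For every $h\in\{1,\dots,m\}$, a deterministic method with $|J_k|\le h$ solves the feasibility problem ($f\equiv0$) in
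$$
T=O\big(\sqrt{m\kappa\Lambda/h}+m\Lambda/h\big),\qquad \Lambda=O(\log(2+\kappa)),
$$
iterations. A general objective costs one more logarithmic factor. No constraint qualification or bound on the multipliers is needed.
2. If $n\ge3T+2$, every deterministic method satisfies $N\ge m$ and $N\min\{T,N\}>m\kappa/576$, even with derivatives of all orders. Hence, for $\kappa\ge m$ and up to logarithmic factors, the best methods obey the law $TN\approx m\kappa$. It extends from $(T,N)\approx(\sqrt\kappa,m\sqrt\kappa)$ to $T\approx N\approx\sqrt{m\kappa}$.
3. In sufficiently high dimension, randomized methods that evaluate inside $X$ also need $N$ of order at least $m+\sqrt{m\kappa}$. For nonconvex minimax problems, recomputing the whole Jacobian is optimal among deterministic methods, up to a constant factor.

The outer loop of our method is the contraction scheme of [4,9]. Its penalty term imitates the logarithmic barrier of analytic center cutting plane methods [7]. The lower bounds use smoothed maxima of affine functions, as in [8]. There are two new ingredients. The first is a potential that increases by a fixed amount when violated constraints are refreshed (Lemma 3.1). The second is an adversary that gives the same new direction to all constraints refreshed in one iteration (Theorem 4.1).

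Section 2 presents the algorithm, and Section 3 bounds its cost. Section 4 proves its optimality. Randomized methods and nonconvex constraints are discussed in Section 5.

## 2. The algorithm

We first treat the feasibility problem

$$
\text{find } x\in X \text{ with } g_j(x)\le0,\quad j\in I.\tag{2.1}
$$

To allow quadratic models as in (1.2), we make an assumption slightly more general than that of Section 1, which is the case $G_j=0$.

**Assumption 1.** A number $L>0$ and positive semidefinite matrices $G_j$, $j\in I$, are known such that each function $g_j(x)-\frac12x^\top G_jx$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$.

Given $\varepsilon>0$ and $h\in\{1,\dots,m\}$, set

$$
\Lambda=\lceil\log_2(2+12\kappa)\rceil,\quad
S=\Big\lceil\sqrt{\frac{h\kappa}{m\Lambda}}\Big\rceil,\quad
\delta=\frac{S\varepsilon}{8},\quad
\beta=\frac{R^2}{2Sm\Lambda}.\tag{2.2}
$$

The algorithm runs in stages $s=1,\dots,S$. Let $\tau_s=2/(s+1)$ and $\varepsilon_s=8\delta/(s+1)$. Stage $s$ starts from two points $x^{s-1},c^{s-1}\in X$ and works with the functions

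$$
q_j(z)=\tau_s^{-2}\big[g_j\big((1-\tau_s)x^{s-1}+\tau_sz\big)-(1-\tau_s)\varepsilon_{s-1}\big].\tag{2.3}
$$

Evaluating $q_j$ or $\nabla q_j$ at a point of $X$ amounts to evaluating $g_j$ or $\nabla g_j$ at a point of $X$. The *cut* of $q_j$ at $w$ is the convex function

$$
\ell_j(z;w)=q_j(w)+\nabla q_j(w)^\top(z-w)+\tfrac12(z-w)^\top G_j(z-w).
$$

The *model* $\ell_j$ is the maximum of the cuts of $q_j$ computed so far in the stage. Define

$$
\psi(u)=\sum_{i=0}^{\Lambda-1}\max\Big\{0,\,1-\frac{u}{2^i\delta}\Big\},\qquad u\ge0.
$$

This function is convex and nonincreasing, and $0\le\psi\le\Lambda$. The subproblem is

$$
\begin{aligned}
\min_{z\in X}\quad&\phi(z)=\tfrac12\|z-c^{s-1}\|^2+\beta\sum_{j\in I}\psi(-\ell_j(z))\\
\text{s.t.}\quad&\ell_j(z)\le0,\quad j\in I.
\end{aligned}\tag{2.4}
$$

**Algorithm A.**

*Step 0.* Choose $x^0=c^0\in X$. Set $A=0$ and $s=1$.

*Step 1.* Evaluate all $q_j$ and $\nabla q_j$ at $c^{s-1}$, using $\lceil m/h\rceil$ iterations. Set $\ell_j=\ell_j(\cdot\,;c^{s-1})$ for $j\in I$, and let $\mathcal Z$ be the empty list.

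*Step 2.* If (2.4) is infeasible, stop. Otherwise let $z$ be its solution and $\Phi$ its optimal value. If $A+\Phi>R^2$, stop.

*Step 3.* Evaluate all $q_j(z)$, and let $V=\{j\in I:q_j(z)>\delta\}$.

- If $|V|\le h$, call the iteration *light*, set $J=V$, and append $z$ to $\mathcal Z$.
- If $|V|>h$, call the iteration *heavy*, and choose any $J\subset V$ with $|J|=h$.

For $j\in J$, evaluate $\nabla q_j(z)$ and replace $\ell_j$ by $\max\{\ell_j,\ell_j(\cdot\,;z)\}$.

*Step 4.* If the iteration is light and $|\mathcal Z|\ge L\Phi/\delta$, go to Step 5. Otherwise go to Step 2.

*Step 5.* Let $\bar z$ be the mean of the points in $\mathcal Z$. Set
$$
x^s=(1-\tau_s)x^{s-1}+\tau_s\bar z,\qquad c^s=z,\qquad A:=A+\Phi.
$$
If $s=S$, stop and return $x^S$. Otherwise set $s:=s+1$ and go to Step 1.

**Remark 1.** (1) Introduce one variable for each slack $-\ell_j(z)$ and one for each term of $\psi$. Then (2.4) is a convex QCQP whenever $X$ is given by convex quadratic inequalities. It is a QP if $X$ is a polyhedron and all $G_j=0$.

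(2) In Step 3, a constraint is not refreshed merely because it is active. It must be violated although its model is satisfied.

(3) The penalty in (2.4) rewards the margins $\delta,2\delta,4\delta,\dots$ of each constraint. It gives a price to constraints that are inactive in the model, which is what makes refreshing them count as progress.

We first record the properties of the cuts and of the subproblem.

**Lemma 2.1.** *For all $z,w\in\mathbb R^n$,*

$$
0\le q_j(z)-\ell_j(z;w)\le\tfrac L2\|z-w\|^2.\tag{2.5}
$$

*Moreover, $\sqrt{q_j-\ell_j}$ is Lipschitz continuous with constant $\sqrt{L/2}$.*

**Proof.** By (2.3) and Assumption 1, $\hat q(z)=q_j(z)-\frac12z^\top G_jz$ is convex with an $L$-Lipschitz gradient. The error of the cut is

$$
e(z)=q_j(z)-\ell_j(z;w)=\hat q(z)-\hat q(w)-\nabla\hat q(w)^\top(z-w),
$$

which gives (2.5). Since

$$
0\le e\big(z-\nabla e(z)/L\big)\le e(z)-\|\nabla e(z)\|^2/(2L),
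$$

we have $\|\nabla e(z)\|^2\le2Le(z)$. Hence

$$
e(z+d)\le e(z)+\sqrt{2Le(z)}\,\|d\|+\tfrac L2\|d\|^2=\big(\sqrt{e(z)}+\sqrt{L/2}\,\|d\|\big)^2.
$$

So $\sqrt e$ has the stated Lipschitz constant. The function $\sqrt{q_j-\ell_j}$ is a minimum of such functions. □

**Lemma 2.2.** *Let $(z,\Phi)$ be computed in Step 2 of stage $s$. Then $\Phi\ge\frac12\|z-c^{s-1}\|^2$, and every feasible point $y$ of (2.4) satisfies*

$$
\phi(y)\ge\Phi+\tfrac12\|y-z\|^2.\tag{2.6}
$$

*If $(z',\Phi')$ is computed at any later time in the same stage, then*

$$
\Phi'\ge\Phi+\tfrac12\|z'-z\|^2.\tag{2.7}
$$

**Proof.** The first claim follows from $\psi\ge0$. The function $\psi(-\ell_j)$ is convex on the feasible set, so $\phi$ is strongly convex with modulus one. This gives (2.6). During a stage the models only increase. Thus $z'$ is feasible for the earlier subproblem and $\Phi'\ge\phi(z')$, and (2.7) follows from (2.6). □

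The next theorem shows that both exits of the algorithm are correct.

**Theorem 2.1.** *Suppose that Assumption 1 holds.*

(i) *If stage $s$ is completed, then $g_j(x^s)\le\varepsilon_s$ for all $j\in I$. In particular, $g_j(x^S)\le\varepsilon$.*

(ii) *If Algorithm A stops in Step 2, then (2.1) has no solution.*

**Proof.** (i) Fix $j$. Let $z_1,\dots,z_p$ be, in order, the points of $\mathcal Z$ at which $q_j>\delta$. Let $\Phi_1,\dots,\Phi_p$ be the corresponding optimal values, and put $z_0=c^{s-1}$, $\Phi_0=0$.

A light iteration refreshes every constraint in $V$. So the cut at $z_{i-1}$ belongs to the model when $z_i$ is computed, and $\ell_j(z_i;z_{i-1})\le0$. By (2.5) and Lemma 2.2,

$$
q_j(z_i)\le\tfrac L2\|z_i-z_{i-1}\|^2\le L(\Phi_i-\Phi_{i-1}).
$$

These values sum to at most $L\Phi$, where $\Phi$ is the last optimal value of the stage. At the other points of $\mathcal Z$ we have $q_j\le\delta$. Convexity and the test in Step 4 give

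$$
q_j(\bar z)\le\delta+L\Phi/|\mathcal Z|\le2\delta.
$$

Therefore, by (2.3),

$$
g_j(x^s)\le(1-\tau_s)\varepsilon_{s-1}+2\delta\tau_s^2
=\frac{8\delta}{s+1}\Big(\frac{s-1}{s}+\frac1{s+1}\Big)\le\varepsilon_s.
$$

Finally, $\varepsilon_S=S\varepsilon/(S+1)<\varepsilon$.

(ii) Let $x^*$ solve (2.1). By convexity, part (i) and $\tau_1=1$, we have $q_j(x^*)\le0$ in every stage. By (2.5), $x^*$ is feasible for every subproblem. Applying (2.6) with $y=x^*$ and using $\psi\le\Lambda$, we obtain

$$
\Phi\le\tfrac12\|x^*-c^{s-1}\|^2-\tfrac12\|x^*-z\|^2+\beta m\Lambda.
$$

Add to this the same inequality for the last subproblem of each completed stage. The sum telescopes, and

$$
A+\Phi\le\tfrac12R^2+S\beta m\Lambda=R^2.
$$

So the algorithm does not stop in Step 2. □

## 3. Global convergence and complexity

The following lemma is the main step of the analysis. It shows that a heavy iteration raises the optimal value of the subproblem by a fixed amount, whichever $h$ violated constraints are refreshed.

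**Lemma 3.1.** *Let an iteration with data $(z,\Phi)$ be heavy, and let the next subproblem be feasible, with solution $z'$ and optimal value $\Phi'$. Then*

$$
\Phi'-\Phi\ge\min\Big\{\frac{\delta}{16L},\frac{\beta h}{6}\Big\}.
$$

**Proof.** If $\frac L2\|z'-z\|^2>\delta/16$, the claim follows from (2.7). Assume from now on that $\frac L2\|z'-z\|^2\le\delta/16$. Let $\ell_j$ and $\ell_j'$ be the old and new models, and set

$$
u_j=-\ell_j(z)\ge0,\qquad u_j'=-\ell_j'(z')\ge0.
$$

Fix $j\in J$, and let $E=q_j(z)-\ell_j(z)$. Since $q_j(z)>\delta$ and the cut at $c^{s-1}$ belongs to the model,

$$
u_j+\delta<E\le\tfrac12LR^2.\tag{3.1}
$$

By Lemma 2.1,

$$
q_j(z')-\ell_j(z')\ge\big(\sqrt E-\tfrac14\sqrt\delta\big)^2\ge\tfrac9{16}E,
\qquad
q_j(z')-\ell_j'(z')\le\tfrac1{16}\delta\le\tfrac1{16}E.
$$

Subtracting these inequalities yields

$$
-\ell_j(z')\ge u_j'+\tfrac12(u_j+\delta),\qquad j\in J.\tag{3.2}
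$$

Put $t_j=u_j+\frac12(u_j+\delta)$ for $j\in J$, and $t_j=u_j$ for $j\notin J$. We claim that

$$
\psi(t_j)\le\psi(u_j)-\tfrac16,\qquad j\in J.\tag{3.3}
$$

By (3.1), (2.2) and $\delta\ge\varepsilon/8$,

$$
t_j\le\tfrac34LR^2\le6\kappa\delta\le2^{\Lambda-1}\delta.
$$

Let $i\ge0$ be the least integer with $2^i\delta\ge t_j$. Then $i\le\Lambda-1$ and $2^i\delta\le2t_j=3u_j+\delta$. Between $u_j$ and $t_j$, the $i$th term of $\psi$ decreases by

$$
\frac{t_j-u_j}{2^i\delta}\ge\frac{u_j+\delta}{2(3u_j+\delta)}\ge\frac16,
$$

and the other terms do not increase. This proves (3.3).

Now consider the midpoint $y=(z+z')/2\in X$. The convexity of $\ell_j$, together with (3.2) for $j\in J$ and $\ell_j'=\ell_j$ for $j\notin J$, gives

$$
-\ell_j(y)\ge\tfrac12(t_j+u_j')\ge0,\qquad j\in I.
$$

Hence $y$ is feasible for the old subproblem. Since $\psi$ is convex and nonincreasing, (3.3) implies

$$
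\Phi\le\phi(y)\le\tfrac12\Big(\Phi-\frac{\beta h}{6}\Big)+\tfrac12\Phi'.
$$

Thus $\Phi'\ge\Phi+\beta h/6$. □

**Theorem 3.1.** *Suppose that Assumption 1 holds. Algorithm A evaluates at most $h$ gradients per iteration and stops after*

$$
T\le152\sqrt{\frac{m\kappa\Lambda}{h}}+\frac{16m\Lambda}{h}\tag{3.4}
$$

*iterations. It either returns $x\in X$ with $g_j(x)\le\varepsilon$ for all $j\in I$, or correctly detects that (2.1) has no solution.*

**Proof.** Every optimal value that passes the test in Step 2 satisfies $A+\Phi\le R^2$. Within a stage these values are nonnegative and nondecreasing. So a stage has finitely many heavy iterations by Lemma 3.1, and finitely many light ones by Step 4.

Let $\Phi^{(s)}$ be the last value that passes the test in stage $s$, or zero if there is none. Then $\sum_s\Phi^{(s)}\le R^2$. We count three kinds of iterations.

Step 1 uses at most $S\lceil m/h\rceil$ iterations in total.

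By Step 4, stage $s$ has at most $1+L\Phi^{(s)}/\delta$ light iterations. Their total number is at most

$$
S+LR^2/\delta=S+8\kappa/S.
$$

Every heavy iteration, except possibly the last iteration of the run, is followed in the same stage by a value that passes the test. By Lemma 3.1, the number of heavy iterations is at most

$$
1+\frac{16LR^2}{\delta}+\frac{6R^2}{\beta h}=1+\frac{128\kappa}{S}+\frac{12Sm\Lambda}{h}.
$$

Since $h\le m$, the three counts add up to at most $136\kappa/S+16Sm\Lambda/h$. The choice of $S$ in (2.2) now gives (3.4). The last assertion is Theorem 2.1. □

An objective function is handled by bisection on its level.

**Theorem 3.2.** *Suppose that (1.1) is feasible, that $f$ and all $g_j$ satisfy Assumption 1, and that an interval $[a,b]$ containing $f^*$ is known. Then an $\varepsilon$-solution can be found deterministically, with at most $h$ gradients per iteration, in*

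$$
O\Big(\Big(\sqrt{\frac{m\kappa\Lambda}{h}}+\frac{m\Lambda}{h}\Big)\log\Big(2+\frac{b-a}{\varepsilon}\Big)\Big)
$$

*iterations. Gradients of $f$ are included in the count.*

**Proof.** For a level $t$, run Algorithm A with tolerance $\varepsilon/2$ on the $m+1$ constraints $f-t\le0$ and $g_j\le0$. It either returns a point with $f\le t+\varepsilon/2$ and $g_j\le\varepsilon/2$, or proves that $t<f^*$.

For the initial level $t=b$ it returns a point. Next take $t=(a+b)/2$. If a point is returned, store it and replace $b$ by $t$. Otherwise replace $a$ by $t$. Repeat until $b-a\le\varepsilon/2$.

Throughout this process $a\le f^*$, and the last stored point satisfies $f\le b+\varepsilon/2$. At the end it is therefore an $\varepsilon$-solution. Theorem 3.1 bounds the cost of each run. □

**Remark 2.** With $h=1$, the total number of gradients is $m+\sqrt{m\kappa}$ up to logarithmic factors. This holds even if all $m$ constraints are active at the solution.

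## 4. Lower bounds and optimality

In this section and in Section 5.1, $X$ is the ball of radius $R/2$ centered at the origin. Let $\mathcal P$ be the class of feasible problems (1.1) with $f\equiv0$ in which every $g_j$ is convex, infinitely differentiable, and has an $L$-Lipschitz gradient.

In all lower bounds, a derivative evaluation returns the derivatives of *all orders* of $g_j$ at the current point. The bounds therefore apply to SQP and SQCQP methods with exact Hessians. A method is cut off if it tries to exceed its budget of iterations or evaluations.

We need a standard building block. Given an integer $K\ge1$ and a number $\gamma>0$, put $\eta=\varepsilon/K$ and $r=\eta/(6\gamma)$. For $b=1,\dots,K$ and $a\in\mathbb R^K$, define

$$
p_b(a)=\max_{1\le i\le b}\big\{\gamma a_i+2\varepsilon-(i-\tfrac12)\eta\big\},\qquad
\tilde p_b(a)=\min_{u\in\mathbb R^K}\Big\{p_b(u)+\frac{\gamma}{2r}\|u-a\|^2\Big\}.
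$$

Let $\Gamma_b$ be the convolution of $\tilde p_b$ with a fixed smooth probability density supported in the ball of radius $r/2$ about the origin. The function $\Gamma_b$ depends only on $a_1,\dots,a_b$. Write $\Gamma=\Gamma_K$.

**Lemma 4.1.**

(i) *$\Gamma$ is convex, infinitely differentiable and $\gamma$-Lipschitz. Its gradient has Lipschitz constant $6K\gamma^2/\varepsilon$. If $K=1$, then $\Gamma$ is affine.*

(ii) *If $a_i\le-2\varepsilon/\gamma$ for all $i$, then $\Gamma(a)\le0$. If $|a_K|\le r$, then $\Gamma(a)>\varepsilon$.*

(iii) *If $|a_i|\le r$ for all $i\ge b$, then $\Gamma=\Gamma_b$ in a neighborhood of $a$.*

**Proof.** The function $p_b$ is convex and $\gamma$-Lipschitz. Hence its Moreau envelope $\tilde p_b$ is convex and $\gamma$-Lipschitz, has a $(\gamma/r)$-Lipschitz gradient, and satisfies $p_b-\gamma r/2\le\tilde p_b\le p_b$. The minimizer defining $\tilde p_b(a)$ lies within distance $r$ of $a$. Both smoothing operations map affine functions to affine functions. This proves (i).

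Convolution changes values by at most $\gamma r/2=\eta/12$. So

$$
p_K-\eta/6\le\Gamma\le p_K+\eta/12.
$$

In the first case of (ii) we have $p_K(a)\le-\eta/2$. In the second we have $p_K(a)\ge\varepsilon+\eta/2-\eta/6$. This proves (ii).

For (iii), let $\|u-a\|\le2r$. Then $|u_i|\le3r$ for $i\ge b$. Since $6\gamma r=\eta$, no affine piece with index $i>b$ exceeds the piece with index $b$ at $u$. Thus $p_K=p_b$ within distance $2r$ of $a$. It follows that $\tilde p_K=\tilde p_b$ within distance $r$, and $\Gamma=\Gamma_b$ within distance $r/2$. □

**Theorem 4.1.** *Suppose that a deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P$ with at most $T$ iterations and at most $N$ derivative evaluations. If $n\ge3T+2$, then*

$$
N\ge m\qquad\text{and}\qquad N\min\{T,N\}>\frac{m\kappa}{576}.\tag{4.1}
$$

**Proof.** We may assume that $N\le mT$. Set

$$
K=\lfloor N/m\rfloor+1,\qquad P=\min\{T,N\}+K,\qquad \gamma=4\varepsilon\sqrt P/R.
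$$

The constraints will be

$$
g_j(x)=\Gamma(w_{j1}^\top x,\dots,w_{jK}^\top x),\qquad j\in I,\tag{4.2}
$$

with $w_{j1},\dots,w_{jK}$ orthonormal for each $j$. We assign these vectors, in the order of their second index, while the method runs. Each vector will be orthogonal to all points chosen up to and including the iteration in which it is assigned.

In iteration $k$, we report the values (4.2) at $y^k$, replacing every inner product with an unassigned vector by zero. If the method then chooses $J_k\ne\emptyset$, we take one unit vector $v_k$ orthogonal to $y^1,\dots,y^k$ and to all earlier $v$'s. Every $j\in J_k$ that has fewer than $K$ assigned vectors receives this same $v_k$ as its next vector. For $j\in J_k$, let $b$ be the number of vectors now assigned to $j$. We report the derivatives at $y^k$ of $\Gamma_b(w_{j1}^\top x,\dots,w_{jb}^\top x)$.

When the method returns a point $\hat x$, we choose $K$ further orthonormal vectors, orthogonal to $\hat x$, to all $y^k$ and to all $v_k$. The $b$th of them is used for every $w_{jb}$ that is still unassigned. These choices are possible because $K\le T+1$ and $n\ge3T+2$.

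By construction, all reported values are the true values of (4.2). By Lemma 4.1(iii), all reported derivatives are the true derivatives.

At most $P$ distinct vectors were used, and they are orthonormal. Let $x^*$ be their sum multiplied by $-R/(2\sqrt P)$. Then $x^*\in X$ and $w_{jb}^\top x^*=-2\varepsilon/\gamma$ for all $j$ and $b$. By Lemma 4.1(ii), $x^*$ is feasible.

Since $N<mK$, some constraint $j$ was differentiated fewer than $K$ times. For this constraint $w_{jK}^\top\hat x=0$, so $g_j(\hat x)>\varepsilon$. The method fails on (4.2), and hence (4.2) does not belong to $\mathcal P$.

If $K=1$, the constraints are affine and (4.2) does belong to $\mathcal P$. Therefore $K\ge2$, that is, $N\ge m$. By Lemma 4.1(i) we must also have $6K\gamma^2/\varepsilon>L$, which means $96KP>\kappa$. Finally,

$$
K\le2N/m\le2\min\{T,N\},\qquad P\le3\min\{T,N\},
$$

and (4.1) follows. □

Taking $N=hT$ in (4.1) and using Theorem 3.1, we obtain the main conclusion.

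**Corollary 4.1.** *Let $1\le h\le m$ and $n\ge3m/h+\sqrt{m\kappa/h}+2$. Let $T^*(h)$ be the least number of iterations within which a deterministic method with at most $h$ derivative evaluations per iteration finds an $\varepsilon$-solution of every problem in $\mathcal P$. Then*

$$
\max\Big\{\frac mh,\ \frac1{24}\sqrt{\frac{m\kappa}{h}}\Big\}\le T^*(h)\le152\sqrt{\frac{m\kappa\Lambda}{h}}+\frac{16m\Lambda}{h}.
$$

**Remark 3.** Theorem 4.1 concerns the total $N$, so a method cannot avoid it by varying the size of $J_k$. It also shows that $N>\sqrt{m\kappa}/24$ however many function values are used, provided that the dimension is large enough.

**Remark 4.** Suppose that the class is restricted by $\|\nabla g_j\|\le M$, and let $\nu=M^2R^2/\varepsilon^2$. The instance (4.2) obeys this restriction if $16P\le\nu$, and $P\le3\min\{T,N\}+1$ in all cases. So either (4.1) holds or $\min\{T,N\}>\nu/48-1/3$.

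On the other hand, Polyak's projected subgradient step [12], applied to any constraint with $g_j>\varepsilon$, reduces the squared distance to a feasible point by at least $\varepsilon^2/M^2$. It therefore needs at most $\nu+1$ iterations. For large $\nu$ and in high dimension, the optimal number of iterations in the restricted class is thus

$$
\min\big\{\nu,\ m/h+\sqrt{m\kappa/h}\big\},
$$

up to constants and a factor $\Lambda$.

## 5. Extension to randomized methods and nonconvex constraints

### 5.1. Randomized methods

Randomization does not reduce the least possible number of gradients. The proof uses random directions, as in [17], with the difference that all constraint values are visible in every iteration.

**Theorem 5.1.** *For all $m,\kappa,T,N$ there is an $n_0$ with the following property. Let $n\ge n_0$, and let a randomized method choose all its points in $X$ and use at most $T$ iterations and $N$ derivative evaluations. If it finds an $\varepsilon$-solution of each problem in $\mathcal P$ with probability at least $1/2$, then*

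$$
N\ge\max\{m,\ \sqrt{m\kappa}/111\}.
$$

**Proof.** Suppose that the conclusion fails, and set $K=\lfloor N/m\rfloor+1$. Then either $K=1$, or $K\le2N/m$ and $3072mK^2\le\kappa$. Take $\gamma=16\varepsilon\sqrt{mK}/R$. Define $g_j$ by (4.2), now with $mK$ independent Gaussian vectors $w_{jb}\sim\mathcal N(0,n^{-1}\mathrm{Id})$.

Let $\mathcal E$ be the event that each entry of the Gram matrix of these vectors differs from the corresponding entry of the identity by at most $1/(2mK)$. Its probability tends to one as $n\to\infty$. On $\mathcal E$, the Gram matrix has norm at most $3/2$. So $g_j$ is affine if $K=1$, and otherwise $\nabla g_j$ has Lipschitz constant at most $12K\gamma^2/\varepsilon\le L$. Moreover, on $\mathcal E$ the point

$$
x^*=-\frac{R}{4\sqrt{mK}}\sum_{j,b}w_{jb}
$$

belongs to $X$ and satisfies $w_{jb}^\top x^*\le-2\varepsilon/\gamma$ for all $j$ and $b$. Hence the problem belongs to $\mathcal P$ on $\mathcal E$.

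Consider an auxiliary run of the method in which all values are reported correctly. For $b\le K$, the $b$th derivative request for $g_j$ is answered with $\Gamma_b$ in place of $\Gamma$, and we say that this request *discloses* $w_{jb}$. Later requests are answered correctly. By adding idle iterations we may assume that there are exactly $T$ iterations. Write $y^{T+1}$ for the output.

Fix one vector $w$. Let $k_w$ be the iteration in which it is disclosed, with $k_w=T+1$ if it never is. Choose orthonormal vectors $e_1,e_2,\dots$ successively so that $y^k\in\operatorname{span}\{e_1,\dots,e_k\}$.

Condition on the random choices of the method and on all other vectors. Until $w$ is disclosed, the answers before iteration $k$ depend on $w$ only through $w^\top e_1,\dots,w^\top e_{k-1}$. These numbers determine whether $k\le k_w$ and, in that case, the vector $e_k$. Given them, $w^\top e_k$ has distribution $\mathcal N(0,1/n)$. Therefore

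$$
\mathbb E\sum_{k\le k_w}(w^\top e_k)^2\le\frac{T+1}{n}.
$$

Let $\mathcal F$ be the event that $|w^\top y^k|\le r$ for every vector $w$ and every $k\le k_w$. Since $\|y^k\|\le R/2$, Markov's inequality and a union bound show that $\mathcal F$ fails with probability at most

$$
\frac{mK(T+1)R^2}{4nr^2}.
$$

This also tends to zero as $n\to\infty$.

On $\mathcal F$, Lemma 4.1(iii) shows that every answer is correct, so the auxiliary run is the true run. Since $N<mK$, some $w_{jK}$ is never disclosed, and then $g_j(y^{T+1})>\varepsilon$. Thus the method fails on $\mathcal F$. Its assumed success probability gives $\frac12\Pr(\mathcal E)\le1-\Pr(\mathcal F)$, which is false for large $n$. □

### 5.2. Nonconvex constraints

Lemma 2.1 says that a small error in the value of a cut forces a small error in its gradient. Without convexity this fails, and we now show that the saving disappears.

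Consider the problem of minimizing $t$ subject to $g_j(x)\le t$, $j\in I$, or equivalently of minimizing $F=\max_jg_j$ on $\mathbb R^n$. Assume that each $g_j$ has an $L$-Lipschitz gradient and that $F(0)-\inf F\le\Delta$. Call $x$ *$\varepsilon$-stationary* if some $\lambda\ge0$ with $\sum_j\lambda_j=1$ satisfies

$$
\Big\|\sum_j\lambda_j\nabla g_j(x)\Big\|\le\varepsilon,\qquad
\sum_j\lambda_j\big(F(x)-g_j(x)\big)\le\frac{\varepsilon^2}{L}.\tag{5.1}
$$

The basic SQP step $d$ minimizes $\max_j\{g_j(x)+\nabla g_j(x)^\top d\}+\frac L2\|d\|^2$. If $\lambda$ is the multiplier of this subproblem, the step decreases $F$ by at least

$$
\sum_j\lambda_j\big(F(x)-g_j(x)\big)+\frac1{2L}\Big\|\sum_j\lambda_j\nabla g_j(x)\Big\|^2.
$$

So this method finds an $\varepsilon$-stationary point with at most $m(1+2L\Delta/\varepsilon^2)$ gradients. The next theorem shows that this order is optimal. Its proof adapts the chain constructions of [2,5] so that function values do not reveal which constraints should be differentiated.

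**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $K=\lfloor cL\Delta/\varepsilon^2\rfloor$ and $n\ge T+K+m+1$. A deterministic method that finds an $\varepsilon$-stationary point of every problem above within $T$ iterations needs at least $K\lfloor m/2\rfloor$ derivative evaluations in the worst case.*

**Proof.** We may assume that $K\ge1$. Fix smooth nondecreasing functions $\sigma$ and $\chi$ such that:

- $\sigma=0$ on $(-\infty,1/2]$ and $\sigma=1$ on $[1,\infty)$;
- $\chi(a)=a$ on $[-1,1]$, $|\chi|\le2$, and $\chi'=0$ outside $[-3,3]$.

Write the variable as $(x,\xi)\in\mathbb R^{n-m}\times\mathbb R^m$. Let $w_1,\dots,w_K\in\mathbb R^{n-m}$ be orthonormal, and put $a_i=w_i^\top x$, $a_0=1$, $a_{K+1}=0$. Let $H_1,\dots,H_K\subset I$ be sets of size $\lceil m/2\rceil$. Set $\theta_{ij}=m/\lceil m/2\rceil$ for $j\in H_i$, and $\theta_{ij}=0$ otherwise. Define

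$$
f_j(x)=\tfrac12\|x\|^2-\sum_{i=1}^K\big[2\theta_{ij}\sigma(a_{i-1})\chi(a_i)+4\sigma(a_i)\big],
$$

$$
g_j(x,\xi)=f_j(x)+C\Big(\frac1m\sum_{l\in I}\xi_l-\xi_j\Big).
$$

The Hessian of $f_j$ is the identity plus a matrix that is tridiagonal in the directions $w_i$ and has bounded entries. So $\nabla g_j$ is $L_0$-Lipschitz for an absolute constant $L_0$. Also $|w_i^\top(\nabla f_j(x)-x)|\le C_0$ for an absolute constant $C_0$. Take $C=C_0\sqrt m$. With $\bar f=m^{-1}\sum_jf_j$, we have $F\ge\bar f\ge-8K$ and $F(0)=0$.

We first show that if $a_K=0$, then

$$
\Big\|\sum_j\lambda_j\nabla g_j(x,\xi)\Big\|\ge\frac12\quad\text{for every }\lambda\ge0\text{ with }\sum_j\lambda_j=1.\tag{5.2}
$$

Let $i\ge1$ be the first index with $a_i<1$. Then $\sigma(a_{i-1})=1$, and

$$
w_i^\top\nabla\bar f(x)=a_i-2\chi'(a_i)-\sigma'(a_i)\big(2\chi(a_{i+1})+4\big)\le-1.
$$

The $\xi$-component of the vector in (5.2) is $C(m^{-1}\mathbf 1-\lambda)$. If its norm is at least $1/2$, we are done. Otherwise $\|\lambda-m^{-1}\mathbf 1\|_1\le1/(2C_0)$. Since the entries of $\lambda-m^{-1}\mathbf 1$ sum to zero, the number $w_i^\top\sum_j\lambda_j\nabla f_j(x)$ then differs from $w_i^\top\nabla\bar f(x)$ by at most $1/2$. This proves (5.2).

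We now choose $w_i$ and $H_i$ while the method runs. List its derivative requests one at a time, and divide them into consecutive phases of $\lfloor m/2\rfloor$ requests. During phase $i$, we report values and derivatives using only the terms with index less than $i$ in the sum defining $f_j$. At the end of phase $i$, we choose $H_i$ disjoint from the constraints requested in that phase. We also choose $w_i$ orthogonal to the earlier $w$'s and to the $x$-components of all points chosen so far.

At a point used in phase $i$ we then have $a_l=0$ for all $l\ge i$. The omitted terms vanish there, so all reported values are correct. For a constraint requested in this phase, $\theta_{ij}=0$, and the omitted terms vanish in a neighborhood of the point. So the reported derivatives are correct as well.

If there are fewer than $K\lfloor m/2\rfloor$ requests, phase $K$ is never completed. We then choose the remaining sets and vectors by the same rules, making the vectors orthogonal also to the $x$-component of the output. The assumption on $n$ permits this. Thus (5.2) holds at the output.

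Finally, replace $g_j$ by $(L\rho^2/L_0)\,g_j(\cdot/\rho)$ with $\rho=4L_0\varepsilon/L$. The gradients become $L$-Lipschitz, the bound in (5.2) becomes $2\varepsilon$, and

$$
F(0)-\inf F\le128KL_0\varepsilon^2/L.
$$

The theorem follows with $c=1/(128L_0)$. □

## 6. Concluding remarks

We have determined, up to logarithmic factors, the worst-case value of reusing constraint derivatives in high-dimensional smooth convex programming. The main conclusions are:

(i) About $m+\sqrt{m\kappa}$ constraint gradients are necessary and sufficient, and a deterministic rule that refreshes violated constraints attains this number.

(ii) For deterministic methods and $\kappa\ge m$, saving a factor in gradients costs the same factor in iterations, and the largest possible factor is about $\sqrt m$.

(iii) For nonconvex minimax problems, deterministic methods cannot save more than a constant factor in the worst case.

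These results count evaluations only. They assume exact solution of the subproblems and give no bound on arithmetic cost. Three questions remain open: whether the logarithmic factors can be removed, whether randomization can improve the trade-off between $T$ and $N$, and what the trade-off is when the Hessians are Lipschitz continuous.

## References

[1] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. 18 (221) (2018) 1–51.

[2] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020) 71–120.

[3] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions, in: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2024.

[4] N. Doikov, Y. Nesterov, Contracting proximal methods for smooth convex optimization, SIAM J. Optim. 30 (2020) 3146–3169.

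[5] N. Emmenegger, R. Kyng, A.N. Zehmakan, On the oracle complexity of higher-order smooth non-convex finite-sum optimization, in: Proceedings of AISTATS, 2022.

[6] M. Fukushima, Z.-Q. Luo, P. Tseng, A sequential quadratically constrained quadratic programming method for differentiable convex minimization, SIAM J. Optim. 13 (2003) 1098–1119.

[7] J.-L. Goffin, Z.-Q. Luo, Y. Ye, Complexity analysis of an interior cutting plane method for convex feasibility problems, SIAM J. Optim. 6 (1996) 638–652.

[8] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015) 1–14.

[9] G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program. 149 (2015) 1–45.

[10] J. Larson, M. Menickelly, L. Zebiane, A feasible direction method with active-set identification for derivative-free optimization, arXiv:2610.17101, 2026.

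[11] Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston, 2004.

[12] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (3) (1969) 14–29.

[13] K. Schittkowski, On the convergence of a sequential quadratic programming method with an augmented Lagrangian line search function, Math. Operationsforsch. Statist. Ser. Optim. 14 (1983) 197–216.

[14] K. Schittkowski, An active set strategy for solving optimization problems with up to 200,000,000 nonlinear constraints, Appl. Numer. Math. 59 (2009) 2999–3007.

[15] M.V. Solodov, On the sequential quadratically constrained quadratic programming methods, Math. Oper. Res. 29 (2004) 64–79.

[16] C.-M. Tang, J.-B. Jian, A sequential quadratically constrained quadratic programming method with an augmented Lagrangian line search function, J. Comput. Appl. Math. 220 (2008) 525–547.

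[17] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: Advances in Neural Information Processing Systems 29, 2016.

[18] Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807, 2022.
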